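\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The Last Undecided Step:\\
A Short Convergence Proof for Bayesian Risk Estimates\\
in Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns an agent that estimates, from a Dirichlet model of its
environment, the risk of entering an unsafe state within a fixed horizon.
The convergence theorem of Mitta et al.\ asserts that the error of this
estimate, divided by the agent's own approximation of its standard deviation,
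is asymptotically standard normal. The main difficulty is to show that the
limiting variance is positive. We do so in a few lines, by looking at the last
step at which the outcome can still be undecided, and obtain a short proof of
the theorem. The original proof imposes three restrictions that its statement
omits. We relax two of them, and show by example that none can simply be
deleted.
\end{abstract}

\section{Introduction}

A Reinforcement Learning (RL) agent that must stay safe while it learns has to
judge actions before it knows their effects. It needs an estimate of the risk
of each action and a measure of the error of that estimate. \citet{mitta}
obtain both by linearising the risk around the mean of a Dirichlet posterior.
Their Theorem~3.1 justifies the construction: the estimate is consistent, the
linearised variance approaches the posterior variance, and the standardised
error tends to $\mathcal N(0,1)$.

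\medskip\noindent\textbf{Related Work }
Normal limits for estimated transition probabilities are classical
\citep{billingsley}, and \citet{su} extend them to controlled chains.
\citet{mannor}, \citet{zhu} and \citet{wang} study the resulting errors in
discounted values. \citet{gavrilopoulos} apply the delta method to
finite-horizon and other functionals of a Markov chain, and take a positive
limiting variance as a hypothesis when they standardise. Two obstacles to
normality are well known: unstable visit counts under adaptive sampling
\citep{lai}, and ties between optimal decisions \citep{shapiro,zhu}.

The only earlier proof of the theorem that we know is in Appendix~A of
\citet{mitta}. It applies the delta method to empirical frequencies, passes to
posterior means by expanding every monomial of the risk (their Lemma~1), and
argues at length that the limiting variance is positive (their Lemma~2).
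Positivity is delicate because one transition probability acts at several
times, and its effects could cancel. We keep from that proof the use of the
delta method, and the reduction of positivity to finding two unequal partial
derivatives.

\medskip\noindent\textbf{Contributions }
Our main contribution is a short way to find those derivatives. At the last
undecided step, one successor makes failure certain and another makes it
impossible. The first successor also makes failure certain at every earlier
time, and later times contribute nothing, so no cancellation can occur. This
observation replaces the matrix products, auxiliary vectors and path analysis
of the original Lemma~2, and avoids an incorrect step in it
(Remark~\ref{rem:lemma}). The original Lemma~1 becomes unnecessary, since we
work with the posterior mean from the start.

Steps 1 and 2 of Appendix~\ref{app:main}, with Lemma~\ref{lem:last}, replace
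the whole original proof. Our remaining arguments cover matters that it does
not treat: the exact posterior variance, changes in the agent's plan, and
unreachable states.

\section{Background}

\subsection{Problem Setup}

Consider a Markov decision process with finite state set $S$ and finite action
set $A$. Fix the current state $s$, an action $a$, a horizon $m\ge1$, and the
set $U$ of states observed to be unsafe, with $s\notin U$. Rewards play no
part in what follows.

\begin{definition}
A \emph{pair} is $z=(i,b)$ with $i\in S\setminus U$ and $b\in A$. Its true
transition probabilities are $t_z=(t_{zj})_{j\in S}$, and $j$ is a
\emph{successor} of $z$ if $t_{zj}>0$. A state outside $U$ is \emph{reachable}
if it is $s$ or some chain of successors leads to it from $s$. A pair is
reachable if its state is.
\end{definition}

\subsection{Dirichlet-Categorical Model}

Following \citet{billingsley}, draw in advance for each pair $z$ an i.i.d.\
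sequence $X_{z,1},X_{z,2},\dots$ of successors, written as unit vectors with
mean $t_z$. The sequences are independent, and each visit to $z$ reveals the
next term. By stage $n$ of learning the agent has made $N_z=N_z(n)$ visits to
$z$. We usually suppress $n$.

Independent priors $\mathrm{Dir}(\alpha_z)$ give independent Dirichlet
posteriors $p_z$. Put
\[
\alpha_{z0}=\sum_j\alpha_{zj},\qquad M_z=N_z+\alpha_{z0},\qquad
T_z(r)=\sum_{\nu\le r}(X_{z,\nu}-t_z),\qquad C(y)=\diag(y)-yy^\top .
\]
The posterior mean $\bar p$ and the block-diagonal posterior covariance
$\Sigma$ then satisfy
\begin{equation}\label{eq:post}
\bar p_z-t_z=\frac{T_z(N_z)+\alpha_z-\alpha_{z0}t_z}{M_z},
\qquad
\Sigma_z=\frac{C(\bar p_z)}{M_z+1}.
\end{equation}
The symbols $\E$ and $\Var$ refer to the posterior given the data. Convergence
statements refer to the randomness of the data, with $t$ fixed and
$n\to\infty$.

\section{Convergence of the Bayesian Risk Estimate}

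In Section~\ref{sec:risk} we recall the risk of \citet{mitta}, making its
dependence on the agent's plan explicit. In Section~\ref{sec:approx} we recall
their approximations and state the theorem.

\subsection{Definition of the Risk}\label{sec:risk}

Given transition probabilities $x$, let $v_0$ be the indicator of $U$, and for
$r\ge1$ let
\begin{equation}\label{eq:bellman}
q_r(z)=\sum_j x_{zj}\,v_{r-1}(j),\qquad
v_r(i)=\begin{cases}1&i\in U,\\ \min_b q_r(i,b)&i\notin U.\end{cases}
\end{equation}

\begin{definition}
A \emph{plan} $\pi$ takes action $a$ in $s$ at time $0$, and action $\pi_k(i)$
in state $i\notin U$ at time $k=1,\dots,m-1$. A run of the plan stops on
entering $U$ or at time $m$. Its \emph{risk polynomial} $g_\pi[x]$ is the sum,
over all runs that end in $U$, of the product of the variables $x_{zj}$ along
the run.
\end{definition}

\begin{definition}
A plan is \emph{greedy} for $x$ at $i$ if $\pi_k(i)$ minimises
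$q_{m-k}(i,\cdot)$ for every $k$. The \emph{agent's plan} $\hat\pi$ is greedy
for $\bar p$ everywhere, with any tie-breaking rule. A plan is \emph{safest}
if it is greedy for $t$ at every reachable state.
\end{definition}

By backward induction, $\hat\pi$ minimises $g_\pi[\bar p]$ over the finitely
many plans, and all safest plans have the same true risk
$\rho_*=\min_\pi g_\pi[t]$.

\subsection{Approximation of the Mean and Variance of the Risk}
\label{sec:approx}

For a plan $\pi$, define
\[
\rho_\pi=g_\pi[t],\qquad \bar\varrho_\pi=g_\pi[\bar p],\qquad
V_\pi=\Var(g_\pi[p]),\qquad
\bar V_\pi=\nabla g_\pi[\bar p]^\top\,\Sigma\,\nabla g_\pi[\bar p],
\]
and let $Z_\pi=(\bar\varrho_\pi-\rho_\pi)/\sqrt{\bar V_\pi}$, or $Z_\pi=0$ if
$\bar V_\pi=0$. We drop the subscript when $\pi=\hat\pi$. Thus $\rho$,
$\bar\varrho$ and $\bar V$ are the quantities $\rho^m(s,a)$,
$\bar\varrho^m(s,a)$ and $\bar V^m(s,a)$ of \citet{mitta}.

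The \emph{sensitivity} of $\pi$ is the vector $\Delta_\pi$ with entries
\[
\Delta_\pi(z,j,l)=\frac{\partial g_\pi}{\partial x_{zj}}[t]
-\frac{\partial g_\pi}{\partial x_{zl}}[t],
\]
where $z$ is a reachable pair and $j,l$ are successors of $z$. We can now state
the result (see the appendices for the proof).

\begin{theorem}\label{thm:main}
Suppose that, almost surely, every reachable pair is visited infinitely often.
\begin{enumerate}
\item[(i)] Almost surely, $\hat\pi$ is a safest plan for all large $n$,
$\bar\varrho-\rho\to0$, and $V-\bar V\to0$.
\end{enumerate}
Suppose also that $0<\rho_*<1$, and that there are constants $\lambda_z>0$
with
\begin{equation}\label{eq:freq}
N_z/n\to\lambda_z\quad\text{in probability, for every reachable }z.
\end{equation}
\begin{enumerate}
\item[(ii)] $V/\bar V\to1$ in probability, and for every safest plan $\pi$,
\[
\frac{\bar\varrho_\pi-\rho_\pi}{\sqrt{\bar V_\pi}}\to\mathcal N(0,1)
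\quad\text{in distribution.}
\]
\item[(iii)] With the plan recomputed at every stage,
$(\bar\varrho-\rho)/\sqrt{\bar V}\to\mathcal N(0,1)$ in distribution if and
only if the sensitivities of all safest plans are positive multiples of one
another. In particular, this holds if they share one risk polynomial.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original]
The statement in \citet{mitta} mentions only infinite visitation, but its
proof imposes three restrictions.
\begin{itemize}
\item Every pair has exactly $n$ samples. This is the case $N_z=n$ of
\eqref{eq:freq}, which also admits data from a single trajectory.
\item The risk is one fixed polynomial, so the agent's plan is treated as
fixed. By (i), the agent can settle only on a safest plan, and (ii) covers
every such plan. Part (iii) says exactly when the plan may be left free to
change.
\item The risk is neither $0$ nor $1$, as assumed in the proof of their
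Lemma~2.
\end{itemize}
Theorem~\ref{thm:main} therefore contains the theorem in the full setting of
its original proof. With infinite visitation as the only hypothesis, the normal
limit is false, as we show next.
\end{remark}

\section{Examples}

We use uniform priors, and the agent restarts from $s$ after entering $U$.

\medskip\noindent\textbf{Irregular visits - }
Let $S=\{s,u\}$, $U=\{u\}$ and $m=1$. Action $a$ leads to $s$ or $u$ with
probability $1/2$ each, and action $b$ stays at $s$. Let $D$ be the number of
times $a$ has led to $u$ minus the number of times it has led to $s$. Then
$Z=0$ whenever $D=0$. At step $n$ the agent plays $a$ if $D\ne0$ or $n$ is a
power of two, and otherwise plays $b$.

Before step $2^k$ the random walk $D$ starts at most $k$ excursions from $0$,
all by step $2^{k-1}$. An excursion is longer than $r$ with probability
$O(r^{-1/2})$ \citep[Chapter~III]{feller}. So with probability
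$1-O(k2^{-k/2})$ none of the first $k$ is longer than $2^{k-2}$, and then at
step $2^k-1$ the agent plays $b$ and $Z=0$. Hence both actions are almost
surely played infinitely often, but $Z$ does not tend to $\mathcal N(0,1)$.

\medskip\noindent\textbf{Ties - }
Let $m=2$ and $N_z=n$. From $s$ the agent moves surely to a state
$s'\notin U$. There, each of two actions enters $U$ with probability $1/2$ and
otherwise returns to $s$. The agent's plan picks the smaller of two
independent estimates, so $Z$ tends to the minimum of two independent standard
normal variables.

\medskip\noindent\textbf{Extreme risks - }
If $\rho_*=0$, then eventually $\rho=0$ and $Z\ge0$. If $\rho_*=1$, then
eventually $Z\le0$. In neither case can $Z$ tend to $\mathcal N(0,1)$.

\section{Conclusions}

Beyond textbook limit theorems, the convergence of the risk estimate rests on
one structural fact: if failure is unavoidable within $r$ steps, it is
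unavoidable within any longer horizon. Applied at the last undecided step, this
fact makes the limiting variance positive. The resulting proof also allows
unequal, random visit counts, and identifies the ties that preserve the normal
limit.

\appendix

\section{Convergence of the Approximations}\label{app:main}

Write $\Rightarrow$ for convergence in distribution, and $N$ for the least
$N_z$ over reachable pairs. We use the delta method
\citep[Theorem~3.1]{vdv}: if $\sqrt n(\bar p-t)\Rightarrow W$ and $g$ is a
(possibly vector-valued) function differentiable at $t$, then
$\sqrt n(g[\bar p]-g[t])\Rightarrow\nabla g[t]^\top W$. We first assume that
all pairs are reachable, so that all are sampled, as in the original proof.
Appendix~\ref{app:unreach} removes this assumption.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
\emph{Step 1: consistency.}
By \eqref{eq:post} and the strong law, $\bar p\to t$ almost surely. The
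recursion \eqref{eq:bellman} is continuous in $x$, so an action that is not a
minimiser for $t$ is eventually not one for $\bar p$. Hence $\hat\pi$ is
eventually safest. As there are finitely many plans, $\bar\varrho-\rho\to0$.

\smallskip\emph{Step 2: the normal limit.}
Under \eqref{eq:freq},
$T_z(N_z)=T_z(\lfloor\lambda_zn\rfloor)+o_P(\sqrt n)$. This is trivial when
$N_z=n$. In general it is the argument of \citet{anscombe}: by Kolmogorov's
maximal inequality, $T_z$ moves by more than $\delta\sqrt n$ within
$\varepsilon n$ indices of $\lfloor\lambda_zn\rfloor$ with probability
$O(\varepsilon/\delta^2)$. So \eqref{eq:post} and the central limit theorem
give
\[
\sqrt n(\bar p-t)\Rightarrow W\sim\mathcal N(0,\Gamma),\qquad
n\Sigma\to\Gamma\ \text{ in probability},
\]
where $\Gamma$ is block diagonal with blocks $C(t_z)/\lambda_z$. For a safest
plan $\pi$, the delta method and the continuity of $\nabla g_\pi$ yield
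\[
\sqrt n(\bar\varrho_\pi-\rho_\pi)\Rightarrow
\nabla g_\pi[t]^\top W\sim\mathcal N(0,\tau_\pi^2),\qquad
n\bar V_\pi\to\tau_\pi^2\ \text{ in probability},
\]
where
\begin{equation}\label{eq:tau}
\tau_\pi^2=\nabla g_\pi[t]^\top\,\Gamma\,\nabla g_\pi[t]
=\sum_{z,j,l}\frac{t_{zj}t_{zl}}{2\lambda_z}\,\Delta_\pi(z,j,l)^2 .
\end{equation}
The last equality writes a variance as half the mean squared difference of two
independent copies. Lemma~\ref{lem:last} below gives $\tau_\pi>0$, so
$Z_\pi\Rightarrow\mathcal N(0,1)$ by Slutsky's theorem.

\smallskip\emph{Step 3: the posterior variance.}
The polynomial $g_\pi[p]$ differs by $O(|p-\bar p|^2)$ from its linearisation
at $\bar p$, whose variance is $\bar V_\pi$. Each $p_{zj}$ is a Beta variable,
so with $w=\bar p_{zj}(1-\bar p_{zj})\le1/4$,
\[
\E(p_{zj}-\bar p_{zj})^4
=\frac{3w\,(w(M_z-6)+2)}{(M_z+1)(M_z+2)(M_z+3)}\le M_z^{-2}.
\]
The triangle inequality for standard deviations now gives
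$|\sqrt{V_\pi}-\sqrt{\bar V_\pi}|=O(1/N)$ for every plan. Since
$\bar V_\pi=O(1/N)$ by \eqref{eq:post}, we get $V-\bar V\to0$. Under the
hypotheses of (ii), the same bound and $n\bar V_\pi\to\tau_\pi^2>0$ give
$V_\pi/\bar V_\pi\to1$ in probability for each safest plan, and hence for
$\hat\pi$.
\end{proof}

\begin{lemma}[The last undecided step]\label{lem:last}
If $\pi$ is safest and $0<\rho_*<1$, then $\Delta_\pi\ne0$.
\end{lemma}

\begin{proof}
Evaluate \eqref{eq:bellman} at $x=t$. Since $v_0\le v_1$ and the recursion
preserves order, we have $0\le v_0\le v_1\le\dots\le1$. Let $d_r(z)$ be the
probability that a run of $\pi$ uses the pair $z$ at time $r$. Differentiate
$g_\pi$ by the product rule, and group the terms by the time $r$ of the
differentiated factor. The earlier factors sum to $d_r(z)$, and the later ones
sum to the remaining risk, which is $v_{m-r-1}$ because $\pi$ is safest. Thus
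\begin{equation}\label{eq:deriv}
\Delta_\pi(z,j,l)=\sum_{r=0}^{m-1}d_r(z)\,
\bigl(v_{m-r-1}(j)-v_{m-r-1}(l)\bigr).
\end{equation}

Call $(k,z)$ \emph{undecided} if $d_k(z)>0$ and $0<q_{m-k}(z)<1$. By
hypothesis $(0,(s,a))$ is undecided. Choose an undecided $(k,z)$ with $k$
largest. Every successor $i$ of $z$ has $v_{m-k-1}(i)\in\{0,1\}$, since
otherwise $i\notin U$, $k+1<m$, and $(k+1,(i,\pi_{k+1}(i)))$ would be
undecided. These values average to $q_{m-k}(z)\in(0,1)$, so there are
successors $j,l$ with $v_{m-k-1}(j)=1$ and $v_{m-k-1}(l)=0$. Consider the
terms of \eqref{eq:deriv}.
\begin{itemize}
\item For $r<k$ the term is nonnegative, as $v_{m-r-1}(j)=1$ by monotonicity.
\item For $r=k$ the term is $d_k(z)>0$.
\item For $r>k$ the term is zero. Either $d_r(z)=0$, or $q_{m-r}(z)$ is $0$ or
$1$, which forces $v_{m-r-1}$ to take that value at every successor of $z$.
\end{itemize}
Hence $\Delta_\pi(z,j,l)>0$.
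\end{proof}

\begin{remark}\label{rem:lemma}
The original Lemma~2 starts instead from the \emph{first} time at which the
remaining risk can be zero, and claims that the derivative in the corresponding
transition vanishes. That overlooks earlier uses of the same pair. Take one
action, $m=2$, $U=\{u\}$ and $t_{ss}=t_{su}=1/2$. Then
$g=x_{su}+x_{ss}x_{su}$, and neither derivative vanishes.
\end{remark}

\begin{remark}
The lemma can fail for a plan that is not safest. Let $s$ lead to $j$ or $l$
with probabilities $y$ and $1-y$, and let $j$ and $l$ have deterministic
actions to stay, return to $s$, or enter $U$. With $m=5$, a plan can record the
first outcome by the time at which it returns to $s$, and enter $U$ exactly
when the second outcome differs. Its risk $2y(1-y)$ has derivative zero at
$y=1/2$.
\end{remark}

\section{Ties between Safest Plans}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
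Let $\pi$ range over the safest plans. By Step~2, the $Z_\pi$ converge jointly
to the jointly Gaussian, standard normal variables
$Y_\pi=\nabla g_\pi[t]^\top W/\tau_\pi$. By \eqref{eq:tau} and polarisation,
the correlation of $Y_\pi$ and $Y_{\pi'}$ is the cosine of the angle between
$\Delta_\pi$ and $\Delta_{\pi'}$ in an inner product with positive weights. So
the condition in (iii) holds exactly when all the $Y_\pi$ coincide.

If they coincide, then $\min_\pi Z_\pi$ and $\max_\pi Z_\pi$ both tend to
$\mathcal N(0,1)$, and $Z$ eventually lies between them. Otherwise two of them
have correlation below $1$, so $\Pr(\min_\pi Y_\pi<0)>1/2$. With probability
tending to one, $\hat\pi$ is safest and every $\bar V_\pi$ is positive. Then
$\bar\varrho-\rho=\min_\pi(\bar\varrho_\pi-\rho_*)$, so $Z<0$ exactly when
$\min_\pi Z_\pi<0$. Hence $\lim\Pr(Z<0)>1/2$, which excludes the limit
$\mathcal N(0,1)$.
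\end{proof}

\section{Unreachable States}\label{app:unreach}

Now allow unreachable pairs, which need never be sampled. For reachable $z$ we
still have $\bar p_z\to t_z$, and the values in \eqref{eq:bellman} lie in
$[0,1]$. By induction on $r$, the value of $q_r(z)$ at $\bar p$ tends to its
value at $t$. So $\hat\pi$ is again eventually safest. The proof of
Lemma~\ref{lem:last} involves only reachable pairs and is unchanged.

Write $g_\pi=f_\pi+h_\pi$, where $h_\pi$ collects the monomials that involve
an unreachable pair. Each has the form $x_{zj}\phi[x]$ with $z$ reachable and
$t_{zj}=0$: take the first step of the run into an unreachable state. Thus
$h_\pi$ contributes nothing to $\rho_\pi$ or $\Delta_\pi$. This transition is
never observed, so
\[
\bar p_{zj}^{\,2}\le\E\,p_{zj}^2
=\frac{\alpha_{zj}(\alpha_{zj}+1)}{M_z(M_z+1)}=O(N^{-2}).
\]
Since $\phi$ and $\nabla\phi$ are bounded on the unit cube, the monomial's
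values at $\bar p$ and at $p$, and its linear term
\[
\phi[\bar p]\,(p_{zj}-\bar p_{zj})
+\bar p_{zj}\,\nabla\phi[\bar p]^\top(p-\bar p),
\]
all have posterior $L^2$ norm $O(1/N)$. Replacing $g_\pi$ by $f_\pi$ therefore
changes $\bar\varrho_\pi$, $\sqrt{V_\pi}$ and $\sqrt{\bar V_\pi}$ by $O(1/N)$.
This tends to zero almost surely, and is $o_P(n^{-1/2})$ under
\eqref{eq:freq}. The estimates and limits of Appendix~\ref{app:main} apply to
$f_\pi$, which involves only reachable pairs, and so they carry over to
$g_\pi$. All three parts of Theorem~\ref{thm:main} follow as before.
\hfill$\square$

\end{document}
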